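\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Chaos and Universality of Proximal Splitting Iterations\\ in Positive Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, the iterates of a composition of prox mappings of convex functions converge
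whenever a fixed point exists, even if the functions have no common minimizer. We show that this
holds on all small balls of a real-analytic Riemannian manifold if and only if the sectional
curvature is nonpositive. A single positive sectional curvature produces chaotic projection
iterations in every neighborhood of the point. On spheres, projections onto three convex sets in an
arbitrarily small cap can reproduce exactly a time step of any smooth flow on a closed manifold.
Small steps do not help: there are three fixed analytic, strictly convex functions on a cap whose
cyclic proximal iteration, for every sufficiently small step $\lambda$, has positive topological
entropy and fails to converge from almost every point near the minimizer. Under a nondegeneracy
condition, the $k$th iterate of a smooth problem nevertheless lies within
$O(\sqrt\lambda+1/\sqrt{\lambda k})$ of the minimizer. The same example shows that both terms are sharp.
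\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 53C21, 90C25. Secondary 37B40, 47J25, 65K05.}

\section{Motivation}\label{s:mot}
Let $f_1,\dots,f_m$ be geodesically convex functions on a convex subset $G$ of a Riemannian
manifold. The simplest splitting method for
\begin{equation}\label{e:prob}
 \argmin_{x\in G} F(x),\qquad F:=\sum_{j=1}^m f_j,
\end{equation}
applies the prox mappings of the summands in turn, with constant step sizes. For indicator functions
this is the method of cyclic projections. For squared distances to points it is a standard scheme
for approximating Fr\'echet means. The problem is \emph{inconsistent} when the $f_j$ have no common
minimizer.

In Euclidean space the iterates converge as soon as a fixed point exists, whether or not the problem
is consistent. This goes back to Gubin, Polyak and Raik \cite{GPR} for projections and to Bruck and
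Reich \cite{BR} in general. On curved spaces most convergence theorems give up either constant steps
or inconsistency. Ba\v c\'ak \cite{Bac} and Ohta and P\'alfia \cite{OP} let the steps tend to zero,
while \cite{ALN,BLL,LL} assume a common minimizer. Luke and Mirhashemi \cite{LM} keep both features,
in spaces with curvature bounded above. Their rates are conditional on two structural inequalities
and on an error bound strong enough to outweigh the expansion caused by curvature. They ask how far
these hypotheses can be removed on domains of small diameter. In particular, they expect linear
convergence for sums of distances to convex sets that are close to one another, and they propose
looking for a tame class of functions on which an error bound is automatic.

A small ball is almost Euclidean, so it is natural to expect that the Euclidean convergence theorem
survives there, at least for tame data or small steps. We show that in positive curvature it does not.

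The closest earlier results are the following. Krist\'aly and Repov\v s \cite{KR} characterize
nonpositive curvature by the nonexpansiveness of projectors. Expansion alone does not prevent
convergence, as the consistent case shows. Lytchak and Petrunin \cite{LP} construct three convex sets
in a singular Hadamard space for which cyclic projections are not asymptotically regular. Their
mappings are nonexpansive and so have zero entropy. Baillon, Combettes and Cominetti \cite{BCC} prove
that the limit cycles of three or more Euclidean projectors obey no variational principle. Our
constructions combine expansion with this lack of a variational principle.

\subsection{Contribution and Outline}
Theorem \ref{t:pos} shows that any positive sectional curvature yields chaos on arbitrarily small
balls, and that three sets already destroy convergence on every positively curved manifold of
dimension at least three. Together with Theorem \ref{t:neg}, it identifies the analytic manifolds on
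which constant-step splitting converges (Corollary \ref{c:char}). Theorems \ref{t:univ} and
\ref{t:small} show that on spheres three summands can follow arbitrary prescribed dynamics, even when
they are fixed semi-algebraic functions and the step is arbitrarily small. Theorem \ref{t:rate}
gives the sharp size of the region in which this can happen. Section \ref{s:fund} fixes terminology,
Section \ref{s:main} states the results and Section \ref{s:proofs} proves them. Section \ref{s:app}
returns to the two model spaces of \cite{LM}.

\section{Fundamentals}\label{s:fund}
Throughout, $(M,d)$ is a complete smooth Riemannian manifold of dimension at least two. The
sectional curvature of an orthonormal pair $v,w$ is $\ip{R(v,w)w}{v}$. Convexity always means
geodesic convexity, and $(1-\tau)x\oplus\tau y$ is the point at parameter $\tau$ on the minimal
geodesic from $x$ to $y$. We write $\nabla f$ for the Riemannian gradient and $\partial f$ for the
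vector of partial derivatives in a chart.

\subsection{Splitting Mappings}
A closed ball $G$ is \emph{small} if any two of its points are joined by a unique minimal geodesic,
this geodesic lies in $G$ and depends smoothly on its endpoints, and the functions $d(\cdot,y)^2$,
$y\in G$, are uniformly strongly convex on $G$. Small balls are $2$-uniformly convex spaces in the
sense of \cite{LM}. Every ball of sufficiently small radius about a given point is small. By a
\emph{cap} we mean a closed ball of radius less than $\pi/4$ in a unit sphere. Caps are small.

Let $G$ be a small ball or a Hadamard manifold. For $f:G\to(-\infty,\infty]$ proper, lower
semicontinuous and convex, and $\lambda>0$, the mapping
\[
 \prox_{f,\lambda}(x):=\argmin_{y\in G}\Big\{f(y)+\tfrac1{2\lambda}d(x,y)^2\Big\}
\]
is single-valued and continuous. For the indicator function of a closed convex set $C$ it is the
projector $P_C$. A \emph{splitting mapping} is a composition
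\begin{equation}\label{e:T}
 T=T_m\circ\cdots\circ T_1,\qquad T_j=(1-\tau_j)\Id\oplus\,\tau_j\prox_{f_j,\lambda_j},
 \qquad \tau_j\in(0,1].
\end{equation}
This is the family studied in \cite{LM}. Its orbits are written $x^{k+1}=Tx^k$. When all $\tau_j=1$
and all $\lambda_j=\lambda$, we write $T_\lambda$. On a small ball $T$ has a fixed point, by Brouwer's
theorem.

\begin{lemma}[firm nonexpansiveness, \cite{ALL}]\label{l:firm}
On a Hadamard manifold, let $x(t)$ and $y(t)$, $t\in[0,1]$, be the geodesics from $x$ to $T_jx$ and
from $y$ to $T_jy$. Then $d(x(t),y(t))$ is nonincreasing.
\end{lemma}

\begin{definition}[cycles]
The \emph{cycle} of a fixed point $y_0$ of $T$ is the closed geodesic polygon $\sigma$ with vertices
$y_j=T_jy_{j-1}$, $j=1,\dots,m$. It is \emph{rigid} if the zero field is the only parallel field $Z$
along $\sigma$ with $R(Z,\dot\sigma)\dot\sigma\equiv0$. Here $Z$ is continuous at
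$y_1,\dots,y_{m-1}$, but its initial and final values may differ.
\end{definition}
In negative curvature such a field is tangent to every nonconstant side. A cycle is then rigid
unless it lies on a single geodesic.

\subsection{Entropy}
Let $T$ be a continuous self-mapping of a compact metric space. Let $n(k,\eps)$ be the largest number
of orbits any two of which are more than $\eps$ apart at some time $i\le k$. The \emph{topological
entropy} of $T$ is $\sup_{\eps>0}\limsup_k k^{-1}\log n(k,\eps)$. It vanishes if $T$ is nonexpansive.

\begin{lemma}[horseshoes, see \cite{BC}]\label{l:horse}
Suppose that a continuous self-mapping of a compact interval maps each of two disjoint closed
subintervals onto a set containing both. Then it has periodic points of every least period, and its
entropy is at least $\log2$.
\end{lemma}

\section{Main Results}\label{s:main}

\begin{theorem}[positive curvature]\label{t:pos}
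Let $G$ be any small ball centered at $p\in M$.
\begin{enumerate}[(i)]
\item (chaos). If some sectional curvature at $p$ is positive, then $G$ contains four geodesic
segments and a closed ball such that a composition of their projectors, with repetitions, has
periodic points of every least period and entropy at least $\log 2$.
\item (three sets). If $\dim M\ge3$ and all sectional curvatures at $p$ are positive, then $G$
contains three compact convex sets such that the orbits of $P_{C_3}P_{C_2}P_{C_1}$ satisfy
$\inf_k d(x^k,x^{k+1})>0$ for a nonempty open set of starting points.
\end{enumerate}
\end{theorem}

\begin{theorem}[nonpositive curvature]\label{t:neg}
Let $T$ be a splitting mapping with a fixed point $y_0$ on a Hadamard manifold $M$.
\begin{enumerate}[(i)]
\item (convergence). If $M$ is real-analytic, every orbit converges to a fixed point.
\item (linear convergence). If the cycle of $y_0$ is rigid, then for each $r>0$ there is $\gamma<1$
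such that $d(Tx,y_0)\le\gamma\,d(x,y_0)$ for all $x\in\Ball_r(y_0)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[where splitting converges]\label{c:char}
For a complete real-analytic Riemannian manifold the following are equivalent.
\begin{enumerate}[(a)]
\item All sectional curvatures are nonpositive.
\item On every small ball, every orbit of every splitting mapping converges.
\item On every small ball, every splitting mapping has zero entropy.
\end{enumerate}
The equivalence of (a) and (c), and the implication from (b) to (a), hold for all smooth metrics.
\end{corollary}

On spheres the dynamics of three sets can be prescribed exactly.

\begin{theorem}[universality of three projectors]\label{t:univ}
Let $r\in(0,\pi/4)$ and $\tau_1,\tau_2,\tau_3\in(0,1]$. There is $\delta>0$ with the following
property. Let $n\ge2$, and let $\varphi:\Sp^{n-1}\to\Sp^{n-1}$ be such that
$\varphi-\Id:\Sp^{n-1}\to\R^n$ is bounded by $\delta$ and is $\delta$-Lipschitz for the Euclidean
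distance. Then a cap of radius $r$ in $\Sp^{2n+2}$ contains compact convex sets $C_1,C_2,C_3$ and the
image of a homothetic embedding $e$ of $\Sp^{n-1}$ such that
\[
 T_3\circ T_2\circ T_1\circ e=e\circ\varphi,\qquad T_j=(1-\tau_j)\Id\oplus\,\tau_jP_{C_j}.
\]
If $\tau_3=1$, one iteration maps a whole neighborhood of $e(\Sp^{n-1})$ into $e(\Sp^{n-1})$.
\end{theorem}

A smooth flow on a closed manifold extends to a flow on some sphere, and its time-$h$ map satisfies
the hypothesis for all small $h$. Taking a suspension flow, we see that every diffeomorphism of a
closed manifold is conjugate to a restriction of a power of some $P_{C_3}P_{C_2}P_{C_1}$. We use the
word universality in the spirit of Tao \cite{Tao}.

In the next theorem the functions are smooth and are chosen before the step size. \emph{Gnomonic
coordinates} represent the point $(1,z)/\sqrt{1+|z|^2}$ of $\Sp^N$ by $z\in\R^N$. We write $x^*$ for
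the point $z=0$, $X$ for the first $n$ coordinates of $z$, and $u=X/|X|$.

\begin{theorem}[universality at every small step size]\label{t:small}
Let $V:\R^n\to\R^n$ be a homogeneous polynomial mapping of odd degree $q\ge5$ with
$\ip{V(X)}{X}\equiv0$. There are $N$ and functions $f_1,f_2,f_3$, polynomial in gnomonic coordinates
on $\Sp^N$, with the following properties. For every sufficiently small $r$ they are strictly convex
on $G=\Ball_r(x^*)$, and $x^*$ minimizes their sum. There are $C,\lambda_0>0$ such that for every
$\lambda\in(0,\lambda_0]$ the mapping $T_\lambda$ preserves $D=\Ball_{r/2}(x^*)$ and, with
$h=\lambda^2(\lambda/2)^{q-1}$, the following hold.
\begin{enumerate}[(i)]
\item (the iteration integrates $\dot u=V(u)$). Every orbit in $D$ with $X^0\ne0$ satisfies, for all
large $k$,
\[
 \big|d(x^k,x^*)^2-\tfrac\lambda2\big|\le C\lambda^2,\qquad
 \big|u^{k+1}-u^k-hV(u^k)\big|\le C\lambda h .
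\]
\item (slow approach). The orbit of a point $(X^0,0)\in D$ with $X^0\neq 0$ satisfies
$|X^k|^{-2}\le|X^0|^{-2}+8\lambda k$ for all $k$.
\end{enumerate}
Moreover, $V$ can be chosen so that, for all sufficiently small $\lambda$, the mapping $T_\lambda$ has
positive entropy and no orbit in $D$ with $X^0\ne0$ converges.
\end{theorem}

The curvature that causes this behavior also confines it. No error bound or strong convexity is
assumed in the following statement.

\begin{theorem}[sharp confinement]\label{t:rate}
Let $G=\Ball_r(x^*)$ be a small ball, and let $f_1,\dots,f_m$ be convex on $G$ and $C^2$ near $G$.
Suppose that the vectors $g_j=\nabla f_j(x^*)$ sum to zero and that
\begin{equation}\label{e:nd}
 \sum_{j=1}^m|R(g_j,v)v|^2>0\qquad\text{for all }v\in T_{x^*}M\setminus\{0\}.
\end{equation}
Then there are $C,\lambda_0>0$ such that for $\lambda\le\lambda_0$ the mapping $T_\lambda$ preserves
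$D=\Ball_{r/2}(x^*)$, and every orbit in $D$ satisfies
\[
 d(x^k,x^*)\le C\Big(\sqrt\lambda+\frac1{\sqrt{\lambda k}}\Big)\qquad(k\ge1).
\]
\end{theorem}

Condition \eqref{e:nd} holds if no sectional curvature vanishes at $x^*$ and the $g_j$ are not all
collinear. Parts (i) and (ii) of Theorem \ref{t:small} show that neither term of the bound can be
improved.

\begin{remark}[three summands are needed]
For $m=2$ and $\tau_1=\tau_2=1$, the iteration on a small ball is alternating minimization of
$\lambda_1f_1(x)+\lambda_2f_2(y)+\frac12d(x,y)^2$. This function is bounded below and strongly convex
in each variable. Hence $\sum_kd(x^k,x^{k+1})^2<\infty$.
\end{remark}

\section{Proofs of the Main Results}\label{s:proofs}
We treat general manifolds first and spheres afterwards. Theorem \ref{t:rate} is proved before
Theorem \ref{t:small}, which uses it.

\subsection{Projectors in Positive Curvature}
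Let $\gamma$ be a unit speed geodesic with $\gamma(0)=p$. Put $E=\dot\gamma(0)^\perp$, and let $J$ be
the operator $R(\cdot,\dot\gamma(0))\dot\gamma(0)$ on $E$. Parallel transport gives normal
coordinates $(X,Y)\in E\times\R$ at each point of $\gamma$.

\begin{lemma}[second variation]\label{l:var}
Let $\ell$ be small, let $a,b\in[0,2\ell]$, and let $l=|a-b|>0$. Let $x_0$ have coordinates
$(X_0,Y_0)$ at $\gamma(a)$ and let $x$ have coordinates $(X,Y)$ at $\gamma(b)$, with both $Y$-axes
directed from $\gamma(a)$ to $\gamma(b)$. Up to terms of third order in the coordinates,
\[
 d(x_0,x)^2=(l+Y-Y_0)^2+\ip{A'X_0}{X_0}-2\ip{BX_0}{X}+\ip{AX}{X},
\]
where $A,A'$ are symmetric, $A=I-\frac{l^2}3J+O(\ell^3)$ and $B=I+\frac{l^2}6J+O(\ell^3)$.
\end{lemma}
\begin{proof}
The linear term is given by the first variation formula. The quadratic term is the index form of the
Jacobi field on $[0,1]$ with the given endpoint values. Its tangential part contributes $(Y-Y_0)^2$.
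Its normal part differs from $(1-t)X_0+tX$ by a field that is of relative size $O(\ell^2)$ in $C^1$
and vanishes at both ends. Up to a quadratic form of size $O(\ell^3)$, it therefore contributes
\[
 |X-X_0|^2-\tfrac{l^2}3\big(\ip{JX_0}{X_0}+\ip{JX_0}{X}+\ip{JX}{X}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pos}(i)]
Choose $w=\dot\gamma(0)$ and a unit vector $v\in E$ with $K=\ip{Jv}{v}>0$.

\emph{Stretching.} Let $C_1$ and $C_2$ be the segments in direction $v$, of half-length $\ell$,
centered at $\gamma(0)$ and $\gamma(\ell)$. Identify each with $[-\ell,\ell]$. By Lemma \ref{l:var} and
the implicit function theorem, the projection from either segment to the other fixes $0$, is smooth
near $0$, and has derivative
\[
 \ip{Bv}{v}/\ip{Av}{v}=1+\tfrac12K\ell^2+O(\ell^3)
\]
there. Fix $\ell$ so small that the segments lie in $G$ and both derivatives exceed $1$. Put
$\Phi=P_{C_1}P_{C_2}$. There are $s_0>0$ and $\nu>1$ with $\Phi([-s,s])\supset[-\nu s,\nu s]$ for
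$s\le s_0$. Thus the image of any neighborhood of $0$ in $C_1$ under $\Phi^i$ contains $[-s_0,s_0]$
for all large $i$.

\emph{Folding.} Put $\iota(a,b)=\exp_p(\eps av+\eps bw)$. Let $C_3$ be the ball of radius $3\eps$
about $\iota(0,-3)$. Let $C_4$ be the segment from $\iota(0,-2)$ to $\iota(0,1)$, and $C_5$ the
segment from $\iota(-1,0)$ to $\iota(1,-2)$. Put $Q=P_{C_1}P_{C_5}P_{C_4}P_{C_3}$. In normal
coordinates at $p$ divided by $\eps$, the distance and the sets converge as $\eps\to0$ to their
Euclidean counterparts. So do the projectors, since Euclidean projections are unique. In the limit the
four projectors act by
\begin{align*}
 (\pm4,0)&\mapsto(\pm\tfrac{12}5,-\tfrac65)\mapsto(0,-\tfrac65)\mapsto(\tfrac1{10},-\tfrac{11}{10})
 \mapsto(\tfrac1{10},0),\\
 (0,0)&\mapsto(0,0)\mapsto(0,0)\mapsto(-\tfrac12,-\tfrac12)\mapsto(-\tfrac12,0).
\end{align*}
Fix a small $\eps\le s_0/4$ with $Q(\pm4\eps)>0>Q(0)$, and then $\eta\in(0,4\eps)$ with
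$Q(\pm\eta)<0$. The images of $[-4\eps,-\eta]$ and $[\eta,4\eps]$ under $Q$ are neighborhoods of $0$.
For large $i$, Lemma \ref{l:horse} applies to $\Phi^i\circ Q$ on $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pos}(ii)]
Now $J$ is positive definite and $\dim E\ge2$. Put $p_0=p_3=\gamma(0)$, $p_1=\gamma(\ell)$ and
$p_2=\gamma(2\ell)$. Let $l_j,A_j,B_j$ be the data of Lemma \ref{l:var} for the step from $p_{j-1}$ to
$p_j$. For small $\ell$ we have $A_j\prec I$, and all singular values of
$B_3B_2B_1=I+\ell^2J+O(\ell^3)$ exceed $1$.

\emph{A linear spiral.} For positive definite $S_1,S_2$ put $\Lambda=B_3S_2^{-1}B_2S_1^{-1}B_1$. Then
$\Lambda-\Lambda^\top$ is a polynomial in $S_1^{-1},S_2^{-1}$. If all $B_j$ equal $I$ it is their
commutator, so it does not vanish identically when $\ell$ is small. Fix such an $\ell$. Choose
$S_1\succ A_1$ and $S_2\succ A_2$ close to $I$ so that $\Lambda$ is not symmetric and still has all
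singular values greater than $1$. In the polar decomposition $\Lambda=SU$ we have $S\succ I$, and
$U\ne I$ is orthogonal and close to $I$. So $U$ rotates some plane $\Pi$ through an angle in $(0,\pi)$.

Choose $\rho>1$ with $S/\rho\succ I$, let $\Delta$ be the orthogonal projector onto $\Pi^\perp$, and put
\[
 S_3=S/\rho+t\Delta\succ A_3,\qquad L=S_3^{-1}\Lambda\qquad(t>0).
\]
Then $L=\rho U$ on $\Pi$. Since $t\Delta S_3^{-1}=I-\rho^{-1}SS_3^{-1}$ is bounded in $t$, we can fix
$t$ so large that $L$ induces a strict contraction on $E/\Pi$. Hence $\Pi$ has an $L$-invariant
complement on which $L$ contracts some norm $\|\cdot\|$. Write $\xi=\xi_\Pi+\xi'$ for this
decomposition.

\emph{The sets.} In the coordinates at $p_j$, with the $Y$-axis pointing away from $p_{j-1}$, put
\[
 C_j=\big\{(X,Y):\ \ip{(S_j-A_j)X}{X}+Y^2\le2l_jY,\quad \ip{S_jX}{X}+Y^2\le\eps^2\big\}.
\]
Both defining functions have positive definite Riemannian Hessian at $p_j$. So $C_j$ is convex for
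small $\eps$.

Let $x_0\in C_{j-1}$, where $C_0=C_3$, and write $X_0=\eps\xi$, $X=\eps\zeta$ and $Y=\eps^2y$. By Lemma
\ref{l:var}, $P_{C_j}x_0$ minimizes
\[
 2(l_j+O(\eps))y+\ip{A_j\zeta}{\zeta}-2\ip{B_j\xi}{\zeta}+O(\eps)
\]
over $C_j$. Here $y\ge0$, and comparison with the point $p_j$ shows that $y$ is bounded at the
minimizer. As $\eps\to0$ the constraints become $\ip{(S_j-A_j)\zeta}{\zeta}\le2l_jy$ and
$\ip{S_j\zeta}{\zeta}\le1$. Therefore $\zeta$ converges, uniformly in $x_0$, to the unique minimizer of
$\ip{S_j\zeta}{\zeta}-2\ip{B_j\xi}{\zeta}$ on the ellipsoid $\ip{S_j\zeta}{\zeta}\le1$. This minimizer
is the radial retraction of $S_j^{-1}B_j\xi$ onto the ellipsoid.

\emph{A trapping region.} It follows that $T=P_{C_3}P_{C_2}P_{C_1}$ acts on the coordinate $\xi=X/\eps$
of $C_3$ as $c(\xi)L\xi+o(1)$, uniformly. Here $c$ is continuous, positive, and equal to $1$ near $0$.
Let
\[
 \mathcal K=\{\xi:\ \ip{S_3\xi}{\xi}\le1,\ \ \|\xi'\|\le|\xi_\Pi|,\ \ |\xi_\Pi|\ge\eta\}.
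\]
If $\eta>0$ is small and $\xi\in\mathcal K$, then $c(\xi)L\xi$ satisfies the last two inequalities
strictly. This is clear for the first of them. For the second, either $c(\xi)=1$ and $|\xi_\Pi|$ is
multiplied by $\rho$, or $c(\xi)|\xi_\Pi|$ is bounded below independently of $\eta$. Also
$c(\xi)L\xi\ne\xi$ on $\mathcal K$, because $\xi_\Pi$ is rotated. By compactness, for small $\eps$ the
set of points of $C_3$ with $\xi\in\mathcal K$ is mapped into itself by $T$, and $d(x,Tx)$ is bounded
away from zero on it. This set has nonempty interior.
\end{proof}

\subsection{Manifolds with Nonpositive Curvature}
We need a standard form of the flat strip theorem.

\begin{lemma}[equidistant geodesics]\label{l:flat}
Let $x(t),y(t)$, $t\in[0,1]$, be possibly constant geodesics in a Hadamard manifold, with
$d(x(t),y(t))$ constant. Then $Z(t)=\exp_{y(t)}^{-1}x(t)$ is parallel, $R(Z,\dot y)\dot y=0$, and
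$d(\exp sZ(0),\exp sZ(1))$ does not depend on $s\in[0,1]$.
\end{lemma}
\begin{proof}
Put $c(s,t)=\exp_{y(t)}sZ(t)$. The second variation formula gives
\[
 0=\int_0^1\big(|\nabla_sc_t|^2-\ip{R(c_s,c_t)c_t}{c_s}\big)\,ds .
\]
The operator $R(\cdot,c_t)c_t$ is negative semidefinite. Hence $\nabla_tc_s=\nabla_sc_t=0$ and
$R(c_s,c_t)c_t=0$. At $s=0$ these are the first two claims. They also give $\nabla_s\nabla_tc_t=0$.
So every curve $c(s,\cdot)$ is a geodesic of speed $|\dot y|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:neg}]
Suppose that $d(Tx,y_0)=d(x,y_0)$. Put $x_0=x$, $x_j=T_jx_{j-1}$ and $v_j=\exp^{-1}_{y_j}x_j$. By Lemma
\ref{l:firm}, Lemma \ref{l:flat} applies to each side of the cycle $\sigma$ of $y_0$. Thus the $v_j$ are
the values of a parallel field $Z$ with $R(Z,\dot\sigma)\dot\sigma=0$. Moreover the lines
$c_j(s)=\exp_{y_j}sv_j$ have $d(c_{j-1}(s),c_j(s))^2$ constant for $s\in[0,1]$.

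Part (i). If $M$ is analytic, these functions of $s$ are analytic, so they are constant on $\R$. The
convex function $d(c_0(s),c_m(s))$ is then bounded on $\R$ and vanishes at $0$, so it vanishes
identically. Thus $d(Tx,y_0)=d(x,y_0)$ implies $Tx=x$. Along an orbit $d(x^k,y_0)$ is nonincreasing.
The orbit therefore has a cluster point $x$, and $d(Tx,y_0)=d(x,y_0)$. So $x$ is fixed, and
$d(x^k,x)$ decreases to $0$.

Part (ii). Otherwise there are points $a_i$ with $\rho_i=d(a_i,y_0)\in(0,r]$ and
$d(Ta_i,y_0)/\rho_i\to1$. We may assume that $a_i\to x$. If $x\ne y_0$, the first paragraph contradicts
rigidity. If $x=y_0$, let $\sigma_i$ be the polygon with vertices $a_i,T_1a_i,\dots,Ta_i$. Geodesics
depend smoothly on their endpoints. Hence a subsequence of the fields
$\rho_i^{-1}\exp^{-1}_{\sigma(t)}\sigma_i(t)$ converges to a continuous field $Z$ that is a Jacobi field
on each side. Lemma \ref{l:firm} forces $|Z|\equiv1$. Therefore
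\[
 0=\tfrac12(|Z|^2)''=|Z'|^2-\ip{R(Z,\dot\sigma)\dot\sigma}{Z},
\]
so $Z'=0$ and $R(Z,\dot\sigma)\dot\sigma=0$. This again contradicts rigidity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:char}]
Under (a), a small ball lifts isometrically to a ball in the universal cover, which is a Hadamard
manifold. Extend the $f_j$ by $+\infty$. Then $T$ is nonexpansive, which gives (c). It has a fixed
point, so Theorem \ref{t:neg}(i) gives (b). If (a) fails, then (b) and (c) fail by Theorem
\ref{t:pos}(i).
\end{proof}

\subsection{Three Sets on a Sphere}
The next lemma gives a condition under which one family of points is carried to another by a relaxed
projector. The factor $\cos\ell<1$ in \eqref{e:star} is the room provided by curvature.

\begin{lemma}[prescribing a relaxed projector]\label{l:trans}
Let $e,e'$ map a set into a unit sphere, with $\ip{e(u)}{e'(u)}=\cos\ell$ for all $u$. Suppose that
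$0<\ell\le L:=\ell/\tau<\pi/2$ and that for all $u,v$
\begin{equation}\label{e:star}
 \cos\ell-\ip{e(u)}{e'(v)}\ge\tfrac12\cos\ell\,\max\{|e(u)-e(v)|^2,\,|e'(u)-e'(v)|^2\}.
\end{equation}
Let $c_u$ be the unit speed geodesic with $c_u(0)=e(u)$ and $c_u(\ell)=e'(u)$. Suppose that all arcs
$c_u([0,L])$ lie in one cap, and let $C$ be the closed convex hull of the points $c_u(L)$. Then
$(1-\tau)\Id\oplus\,\tau P_C$ maps $e(u)$ to $e'(u)$.
\end{lemma}
\begin{proof}
Let $b_{uv}$ be the left side of \eqref{e:star}. Put $a=\frac12|e(u)-e(v)|^2$ and
$a'=\frac12|e'(u)-e'(v)|^2$. We have $\sin\ell\;c_u(t)=\sin t\;e'(u)-\sin(t-\ell)\,e(u)$. Hence
\begin{align*}
 \sin^2\!\ell\;\ip{\dot c_u(L)}{c_v(L)-c_u(L)}
 &=b_{uv}\cos(L-\ell)\sin L+b_{vu}\cos L\sin(L-\ell)\\
 &\qquad-\tfrac12a'\sin2L-\tfrac12a\sin(2L-2\ell)\\
 &\ge\max\{a,a'\}\big(\cos\ell\,\sin(2L-\ell)-\tfrac12\sin2L-\tfrac12\sin(2L-2\ell)\big)=0 .
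\end{align*}
So $\ip{\dot c_u(L)}{y}\ge0$ for all $y\in C$. Since $e(u)=\cos L\;c_u(L)-\sin L\;\dot c_u(L)$, we get
$\ip{e(u)}{y}\le\cos L\,\ip{c_u(L)}{y}\le\cos L$ for $y\in C$. Thus $P_Ce(u)=c_u(L)$, and the relaxed
step ends at $c_u(\tau L)=e'(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:univ}]
Fix $\omega>0$ with $12\omega<r\min_j\tau_j$, and put $\kappa=\cos^3\omega+\sin^2\omega$. Then
$\cos\omega\le\kappa<1$. Fix $\theta\in(0,\pi/4)$ so small that $\delta=\frac12\tan^2\theta$ satisfies
\begin{equation}\label{e:theta}
 (1-\delta)^2\cos^2\theta>\kappa(1+\delta)^2 .
\end{equation}
The mapping $a=(\varphi-\Id)/\tan^2\theta$ is bounded by $\frac12$ and is $\frac12$-Lipschitz. Define
unit vectors in $\R^n\times\R^n\times\R$ by
\begin{align*}
 E_1(u)&=(u,0,0),\\
 E_2(u)&=\big(\cos\theta\;u,\ \sin\theta\;a(u),\ \sin\theta\,\sqrt{1-|a(u)|^2}\big),\\
 E_3(u)&=(\cos\theta\;u,\ \sin\theta\;u,\ 0).
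\end{align*}
Each $E_j$ is $1$-Lipschitz, and
\begin{equation}\label{e:gram}
 \ip{E_3(u)}{E_1(v)}=\ip{E_1(u)}{E_2(v)}=\cos\theta\,\ip uv,\qquad
 \ip{E_2(u)}{E_3(v)}=\cos^2\theta\,\ip{\varphi(u)}{v}.
\end{equation}
Put $p_j=(\cos j\omega,\sin j\omega)\in\R^2$ and
$e_j(u)=(\cos\omega\;p_j,\ \sin\omega\;E_j(u))\in\Sp^{2n+2}$.

We apply Lemma \ref{l:trans} to the pairs $(e_3,e_1)$, $(e_1,e_2)$ and $(e_2,e_3\circ\varphi)$, with
parameters $\tau_1,\tau_2,\tau_3$. By \eqref{e:gram}, each pair has a constant inner product
$\cos\ell_j\le\kappa$. All points $e_j(u)$ are within $4\omega$ of $(1,0,\dots,0)$. Hence
$\ell_j\le8\omega$, and all arcs lie in the cap of radius $r$ about that point. By \eqref{e:gram}, the
left side of \eqref{e:star} equals $\frac12\sin^2\omega\cos\theta\,|u-v|^2$ for the first two pairs and
$\frac12\sin^2\omega\cos^2\theta\,|\varphi(u)-\varphi(v)|^2$ for the third. The right side is at most
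$\frac12\kappa\sin^2\omega\,(1+\delta)^2|u-v|^2$. So \eqref{e:theta} gives \eqref{e:star}. We obtain
sets $C_j$ with
\[
 T_1e_3(u)=e_1(u),\qquad T_2e_1(u)=e_2(u),\qquad T_3e_2(u)=e_3(\varphi(u)),
\]
and we take $e=e_3$.

If $\tau_3=1$, then $C_3$ is the ball of radius $\omega$ about $(p_3,0)$ in a great $n$-sphere, and its
rim is $e(\Sp^{n-1})$. The point $P_{C_3}z$ depends only on the orthogonal projection of $z$ to the
linear span of $C_3$. It lies on the rim if that projection makes an angle greater than $\omega$ with
$(p_3,0)$. For $z=e_2(u)$ the projection is
$(\cos^2\omega\;p_3,\ \sin\omega\cos^2\theta\;E_3(\varphi(u)))$. Its angle with $(p_3,0)$ exceeds
$\omega$, because $\cos^2\theta>\kappa\ge\cos\omega$. This condition is open and $T_2T_1$ is
continuous, which proves the last claim.
\end{proof}

\subsection{Growth and Confinement}
Under the hypotheses of Theorem \ref{t:rate}, use normal coordinates $z$ at $x^*$ and write
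\[
 f_j(z)=f_j(0)+\ip{g_j}{z}+b_j(z).
\]
The letters $c$ and $C$ denote positive constants that do not depend on $\lambda$ or $z$. Rays from the
origin are geodesics, so convexity gives $0\le b_j(z)\le\ip{z}{\partial b_j(z)}$. Since $b_j$ is $C^2$
and nonnegative on $G$, Taylor's formula gives, on $\Ball_{3r/4}(x^*)$,
\begin{equation}\label{e:b}
 |\partial b_j(z)|^2\le Cb_j(z),\qquad b_j(z')\le2b_j(z)+C|z-z'|^2 .
\end{equation}

The proof of the next lemma displaces a geodesic sideways and follows its midpoint. Lytchak and
Petrunin \cite{LP2} use this device to study geodesics in the boundary of a convex set.

\begin{lemma}[quartic growth]\label{l:quartic}
$F(z)-F(0)=\sum_jb_j(z)\ge c|z|^4$ on $G$.
\end{lemma}
\begin{proof}
For small $z,w$, write the midpoint of the geodesic from $w$ to $w+z$ as $w+\frac12z+\chi(z,w)$. In
normal coordinates the geodesic equation is
$\ddot x=-\frac23R(x,\dot x)\dot x+O(|x|^2|\dot x|^2)$. So the Taylor expansion of the smooth mapping
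$\chi$ begins with the cubic term $\frac1{12}R(w,z)z$. Since also $\chi(z,0)=0$,
\[
 \chi(z,w)=\tfrac1{12}R(w,z)z+O(|z|^3|w|+|w|^2).
\]
Midpoint convexity of $f_j$, the inequality $b_j\ge0$ and \eqref{e:b} give
\[
 \ip{g_j}{\chi(z,w)}\le\tfrac12\big(b_j(w)+b_j(w+z)\big)\le b_j(z)+C|w|^2 .
\]
By the symmetry of $R(\cdot,z)z$, it follows that
$\frac1{12}\ip{w}{R(g_j,z)z}\le b_j(z)+C|w|^2+C|z|^6$. Take for $w$ a small fixed multiple of
$R(g_j,z)z$. This gives $b_j(z)\ge c|R(g_j,z)z|^2-C|z|^6$. Summing over $j$ and using \eqref{e:nd}
proves the claim near $0$. Convexity along rays extends it to $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
We charge the errors within one iteration to the $b_j$, as is done in the Euclidean analysis of
\cite{MKR}. Let $z=z_0\in D$ and $z_j=\prox_{f_j,\lambda}(z_{j-1})$. The $f_j$ are Lipschitz, so
$z_j=z+O(\lambda)$. For small $\lambda$ all $z_j$ lie in $\Ball_{3r/4}(x^*)$, and hence
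\begin{equation}\label{e:opt}
 z_{j-1}=\exp_{z_j}\big(\lambda\nabla f_j(z_j)\big).
\end{equation}
Let $H(z)$ be the inverse of the metric matrix. Its derivative and the Christoffel symbols are
$O(|z|)$, and $H(z)z=z$ by the Gauss lemma. Summing \eqref{e:opt} and using $\sum_jg_j=0$ gives
\[
 z_m=z-\lambda H(z)\sum_j\partial b_j(z_j)+O(\lambda^2|z|+\lambda^3).
\]
Put $\beta=\sum_jb_j(z_j)$. By \eqref{e:b} we have $|z_m-z|^2\le C\lambda^2\beta+C\lambda^4$ and
\[
 \sum_j\ip{z}{\partial b_j(z_j)}\ge\sum_j\ip{z_j}{\partial b_j(z_j)}-C\lambda\sqrt\beta
 \ge\beta-C\lambda\sqrt\beta .
\]
For small $\lambda$, Young's inequality now yields
$|z_m|^2\le|z|^2-\lambda\beta+C\lambda^2|z|^2+C\lambda^3$. Lemma \ref{l:quartic} and \eqref{e:b} give
$\beta\ge c|z|^4-C\lambda^2$. A second use of Young's inequality shows that $a_k=d(x^k,x^*)^2$ satisfies
\[
 a_{k+1}\le a_k-2c\lambda a_k^2+C\lambda^3\qquad\text{whenever }x^k\in D .
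\]
Fix $C_0$ with $cC_0^2\ge C$. If $a_k\ge C_0\lambda$, then $a_{k+1}\le a_k-c\lambda a_k^2$, so
$1/a_{k+1}\ge1/a_k+c\lambda$. If $a_k\le C_0\lambda$, then $a_{k+1}\le2C_0\lambda$ for small $\lambda$.
Thus $D$ is preserved for small $\lambda$, and $a_k\le\max\{2C_0\lambda,\,1/(c\lambda k)\}$.
\end{proof}

\subsection{Prox Mappings on a Sphere}

\begin{lemma}[gnomonic formulas]\label{l:gno}
Let $f$ be smooth in gnomonic coordinates. Along a geodesic $z(t)$ with $\dot z=\xi$,
\[
 (f\circ z)''=\partial^2f(\xi,\xi)+\frac{2\ip z\xi\ip{\partial f}{\xi}}{1+|z|^2}.
\]
For small $\lambda$, and with $\ell=\lambda|\nabla f(z)|$,
\[
 \exp_z(\lambda\nabla f)=\frac{z+\mu\,\partial f}{1-\mu\ip z{\partial f}},\qquad
 \mu=\lambda(1+|z|^2)\frac{\tan\ell}{\ell}.
\]
\end{lemma}
\begin{proof}
Put $\nu=(1+|z|^2)^{-1/2}$. The acceleration of the geodesic $\nu\,(1,z)$ in $\R^{N+1}$ is a multiple of
$(1,z)$. Hence $\nu\ddot z+2\dot\nu\dot z=0$, which gives the first formula. Extending $f$ homogeneously
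of degree zero shows that $\nabla f=\nu^{-1}(-\ip z{\partial f},\partial f)$ in $\R^{N+1}$. The second
formula is the gnomonic coordinate of $\cos\ell\;\nu\,(1,z)+\frac{\sin\ell}{\ell}\lambda\nabla f$.
\end{proof}

We also need a source of entropy that survives uniformly small errors. The proof counts orbits in a
universal cover, an idea due to Manning \cite{Man}.

\begin{lemma}[robust entropy]\label{l:ent}
There are a smooth odd vector field $V_0$ on $\Sp^7$ without zeros and a number $\eps_0>0$ with the
following property. Let $T$ be a continuous self-mapping of a compact metric space $\Omega$. Let
$u:\Omega\to\Sp^7$ be continuous and have a continuous right inverse. If $0<h\le\eps_0$ and
$|u\circ T-u-hV_0(u)|\le\eps_0h$ on $\Omega$, then $T$ has entropy at least $h/2$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the mapping torus of the toral automorphism
$\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Its universal cover is $\R^3$, and the
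metric $e^{2t}dx^2+e^{-2t}dy^2+dt^2$ and the field $\partial_t$ descend to $\Sigma$. Embed $\Sigma$ in an
open hemisphere of $\Sp^7$, with a closed tubular neighborhood $\pi:\mathcal U\to\Sigma$ in that
hemisphere. On $\mathcal U$ choose $V_0$ with $d\pi(V_0)=\partial_t$, pointing strictly inward along
$\partial\mathcal U$. The space $\R P^7$ has Euler characteristic zero, and the complement of
$\mathcal U$ in it is connected. By Hopf's theorem $V_0$ extends to $\R P^7$ without zeros. This gives an
odd field on $\Sp^7$.

Fix $\eta\in(0,1)$ smaller than half the injectivity radius of $\Sigma$. For $a\in[0,\eta]$, let
$u_a\in\Sigma$ be the image of $(a,0,0)$, and let $z_a\in\Omega$ be the image of $u_a$ under the right
inverse. Interpolate the points $u(T^kz_a)$, placed at times $s=kh$, by short geodesic arcs. The
velocity of this curve is $V_0+O(\eps_0)$. If $\eps_0$ is small, the curve stays in $\mathcal U$, and its
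projection to $\Sigma$ has velocity within $\eta/8$ of $\partial_t$.

The lift $(x_a,y_a,t_a)$ starting at $(a,0,0)$ therefore satisfies $t_a(s)\ge s/2$ and
$|\dot x_a(s)|\le\frac\eta8e^{-s/2}$. So $x_a(\infty)$ exists, and
$|x_a(\infty)-x_a(s)|\le\frac\eta4e^{-s/2}$. In particular $x_a(\infty)$ is continuous in $a$ and takes
every value in $[\eta/4,3\eta/4]$.

If two of these curves stay within $\eta$ of each other in $\Sigma$ up to time $S$, then so do their
lifts. At time $S$ their $x$-coordinates then differ by $O(e^{-S/2})$, and so do their limits. Hence
there are at least $ce^{S/2}$ curves any two of which are more than $\eta$ apart at some time $s\le S$.
If $\eps_0\le\eta/8$, they are more than $\eta/2$ apart at some time $kh\le S$. The claim follows because
$\pi\circ u$ is uniformly continuous on $u^{-1}(\mathcal U)$.
\end{proof}

In the following construction, curvature makes the fixed point repelling in the $X$-directions and a
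quartic term stops the escape at $|X|^2\approx\lambda/2$. On the resulting sphere the motion is governed
by the commutator term familiar from the backward error analysis of splitting methods \cite{HLW}. We
arrange for that term to equal $V$.

\begin{proof}[Proof of Theorem \ref{t:small}]
\emph{Step 1: the functions.} Write $V(X)=LX^{\otimes q}$ with $L$ linear. Define homogeneous polynomial
mappings of degree $q$, with values in $\R^n\times\R^{n^q}$, by
\[
 \alpha(X)=\big(|X|^{q-1}X,\ 0\big),\qquad
 \beta(X)=\big(-V(X),\ (\|L\|^2I-L^\top L)^{1/2}X^{\otimes q}\big).
\]
Both $|\alpha|^2$ and $|\beta|^2$ are multiples of $|X|^{2q}$. Since $V(X)\perp X$, we have
$D\alpha^\top\beta=-|X|^{q-1}V$. Put $Q_1=\alpha$, $Q_2=\beta-\alpha$ and $Q_3=-\beta$. Then
$\sum_jQ_j=0$ and, for a constant $c_0$,
\begin{equation}\label{e:comm}
 \sum_{i\le j}DQ_j^\top Q_i=D\alpha^\top\alpha+D\beta^\top\beta-D\alpha^\top\beta
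 =c_0|X|^{2q-2}X+|X|^{q-1}V(X).
\end{equation}
Let $g_1,g_2,g_3\in\R^2$ be unit vectors with sum zero, so that
$\sum_{i\le j}\ip{g_i}{g_j}=\frac32$. For $z=(X,Y,W)\in\R^n\times\R^2\times\R^{n+n^q}=\R^N$ put
\begin{equation}\label{e:f}
 f_j(z)=\ip{g_j}{Y}+\tfrac12\big(|Y|^2+|W|^2\big)+\tfrac14|z|^4+\ip{W}{Q_j(X)} .
\end{equation}

Let $\xi'$ be the $(Y,W)$-part of $\xi$ and let $t=\ip z\xi$. By Lemma \ref{l:gno}, along geodesics near
the origin,
\[
 (f_j\circ z)''\ge|\xi'|^2+2t^2-2(1+|z|)\,|t|\,|\xi'|+|z|^2|\xi|^2-C|z|^4|\xi|^2
 \ge\tfrac12|z|^2|\xi|^2 .
\]
So the $f_j$ are strictly convex on $G$ for small $r$. Their gradients at $x^*$ are $(0,g_j,0)$. These sum
to zero and satisfy \eqref{e:nd}. Thus $x^*$ minimizes $F$, and by Theorem \ref{t:rate} the mapping
$T_\lambda$ preserves $D$ for small $\lambda$.

From now on we take $r$ small and then $\lambda$ small. The constants below depend only on $V$.

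\emph{Step 2: one iteration.} Let $z_0=z=(X,Y,W)\in D$, and let $z_j=(X_j,Y_j,W_j)$ be the successive
prox points. Then $z_j=z+O(\lambda)$. Put $\mu=\lambda(1+|z|^2)$ and
\[
 a_j=\ip{z_j}{\partial f_j(z_j)}=\ip{g_j}{Y_j}+|Y_j|^2+|W_j|^2+|z_j|^4+(q+1)\ip{W_j}{Q_j(X_j)} .
\]
By \eqref{e:opt} and Lemma \ref{l:gno}, we have $z_j+\mu_j\partial f_j(z_j)=(1-\mu_ja_j)z_{j-1}$ with
$\mu_j=\mu+O(\lambda^2)$. In components this reads
\begin{align}
 X_j&=\kappa_jX_{j-1}-(\mu+O(\lambda^2))\,DQ_j(X_j)^\top W_j,\label{e:X}\\
 Y_j&=\gamma_jY_{j-1}-(\mu+O(\lambda^2))\,g_j,\label{e:Y}\\
 W_j&=\gamma_jW_{j-1}-(\mu+O(\lambda^2))\,Q_j(X_j),\label{e:W}
\end{align}
where
\[
 \kappa_j=\frac{1-\mu_ja_j}{1+\mu_j|z_j|^2},\qquad
 \gamma_j=\frac{1-\mu_ja_j}{1+\mu_j+\mu_j|z_j|^2}\in[1-2\lambda,\,1-\lambda/2].
\]
Since $DQ_j(X_j)=O(|X_j|)$, equation \eqref{e:X} gives $X_j=X+O(\lambda|X|)$. In particular the condition
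$X\ne0$ is preserved. Using $\sum_jg_j=0$ and $\sum_jQ_j=0$, we obtain
\begin{equation}\label{e:fast}
 |Y_3|\le(1-\tfrac\lambda2)|Y|+C\lambda^2,\qquad
 |W_3|\le(1-\tfrac\lambda2)|W|+C\lambda^2|X|^q .
\end{equation}
Hence, for a suitable $C_1$, the set $\Omega_1=\{z\in D:\ |Y|,|W|\le C_1\lambda\}$ is mapped into itself,
and every orbit in $D$ enters it.

\emph{Step 3: the radius.} Let $z\in\Omega_1$, and put $s=|X|^2$ and $\varrho=s+\lambda$. Then
\[
 \mu_j=\lambda+O(\lambda\varrho),\qquad |z_j|^2=s+O(\lambda\varrho),\qquad
 a_j=\ip{g_j}{Y_j}+O(\varrho^2).
\]
Therefore $\kappa_j=1-\lambda\ip{g_j}{Y_j}-\lambda s+O(\lambda\varrho^2)$. By \eqref{e:Y} we have
$Y_j=Y-\lambda\sum_{i\le j}g_i+O(\lambda\varrho)$, so
$\sum_j\ip{g_j}{Y_j}=-\frac32\lambda+O(\lambda\varrho)$. The last term of \eqref{e:X} is
$O(\lambda^2|X|^{q-1})=O(\lambda\varrho^2|X|)$. Hence $s_+=|X_3|^2$ satisfies
\begin{equation}\label{e:rad}
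 s_+=s\big(1+3\lambda^2-6\lambda s+O(\lambda\varrho^2)\big).
\end{equation}
In particular $s_+\ge s(1-7\lambda s)$, so $1/s_+\le1/s+8\lambda$ when $s>0$. This proves (ii).

Put $\zeta=s-\lambda/2$. Then $\varrho^2=O(\zeta^2+\lambda^2)$ and $|\zeta|$ is small. So \eqref{e:rad}
gives
\[
 |\zeta_+|\le(1-5\lambda s)|\zeta|+C_2\lambda^3s
\]
for some $C_2$. It follows that $\Omega_2=\{z\in\Omega_1:\ |\zeta|\le C_2\lambda^2\}$ is mapped into
itself, and that $|\zeta_+|\le(1-4\lambda s)|\zeta|$ on $\Omega_1\setminus\Omega_2$.

Suppose that an orbit with $X^0\ne0$ stayed in $\Omega_1\setminus\Omega_2$. Then $s$ would be bounded
away from zero along it. Indeed, either $s\ge\lambda/2$ throughout, or $|\zeta|<\lambda/2$ at some time
and $|\zeta|$ decreases afterwards. So $\zeta$ would tend to zero, a contradiction. Thus every orbit with
$X^0\ne0$ enters $\Omega_2$.

By \eqref{e:fast}, for a suitable $C_3$ the compact set
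$\Omega_3=\{z\in\Omega_2:\ |W|\le C_3\lambda^{1+q/2}\}$ is mapped into itself and is entered by the same
orbits. On $\Omega_3$ we have $d(z,x^*)^2=\arctan^2|z|=\lambda/2+O(\lambda^2)$.

\emph{Step 4: the direction.} On $\Omega_3$ we have $\mu=\lambda+O(\lambda^2)$,
$\kappa_j=1+O(\lambda^2)$ and $W=O(\lambda|X|^q)$. So \eqref{e:W} gives
\[
 W_j=W-\lambda\sum_{i\le j}Q_i(X)+O(\lambda^2|X|^q).
\]
Insert this in \eqref{e:X}. The leading terms in $W$ cancel, because $\sum_jDQ_j=0$. We obtain
\[
 \frac{X_3}{\kappa_1\kappa_2\kappa_3}
 =X+\lambda^2\sum_{i\le j}DQ_j(X)^\top Q_i(X)+O(\lambda^3|X|^{2q-1}).
\]
Now $\lambda^2|X|^{2q-2}=h+O(\lambda h)$. By \eqref{e:comm}, $X_3$ is a positive multiple of
$(1+c_0h)u+hV(u)+O(\lambda h)$. Since $V(u)\perp u$ and $h\le\lambda$, normalizing gives
\begin{equation}\label{e:euler}
 u(T_\lambda z)=u(z)+hV(u(z))+O(\lambda h)\qquad(z\in\Omega_3).
\end{equation}
This completes the proof of (i).

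\emph{Step 5: chaos.} Let $n=8$, and approximate the field $V_0$ of Lemma \ref{l:ent} uniformly on
$\Sp^7$ by a polynomial mapping. Take its odd part, and multiply the homogeneous components by powers
of $|X|^2$ to obtain a homogeneous mapping $\tilde V$ of odd degree at least $3$. Put
$V=|X|^2\tilde V-\ip{\tilde V}{X}X$. Then $V$ satisfies the hypotheses of the theorem. If the
approximation is close enough, $V$ has no zero on $\Sp^7$ and $|V-V_0|\le\eps_0/2$ there. For small
$\lambda$, \eqref{e:euler} shows that $T_\lambda$ has no fixed point in the compact set $\Omega_3$. So no
orbit with $X^0\ne0$ converges. Finally, Lemma \ref{l:ent} applies on $\Omega_3$, with the right inverse
$u\mapsto(\sqrt{\lambda/2}\,u,0,0)$.
\end{proof}

\section{Applications}\label{s:app}
For a closed convex set $C$, the prox mapping of $\frac12d(\cdot,C)^2$ with parameter $\lambda$ is the
relaxed projector with $\tau=\lambda/(1+\lambda)$; see \cite{LM}. Our results on relaxed projectors
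therefore apply to sums of squared distances to convex sets.

\subsection{SPD Matrices and Negative Curvature}
The symmetric positive definite matrices with the affine invariant metric form an analytic Hadamard
manifold. By Theorem \ref{t:neg}(i), every splitting iteration on it that has a fixed point converges.

On the submanifold of matrices of determinant one, the convergence is linear whenever the matrices
$y_0^{-1}y_j$ of the cycle have no common nontrivial invariant subspace. To see this, normalize
$y_0=I$ by a congruence. At $I$ we have $R(v,w)w=-\frac14[[v,w],w]$, which vanishes only if the
symmetric matrices $v$ and $w$ commute. Let $Z$ be a parallel field with
$R(Z,\dot\sigma)\dot\sigma=0$ and initial value $v$. Then $v$ commutes with $y_1$, and $Z$ equals
$y_1^{1/2}vy_1^{1/2}=vy_1$ at $y_1$. Translating $y_1$ back to $I$ and repeating the argument shows that
$v$ commutes with every $y_j$. The eigenspaces of $v$ are then common invariant subspaces. Since $v$
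has trace zero, $v=0$, and the cycle is rigid.

Next let $M$ be a Hadamard manifold of negative curvature. Let $f_j=\frac12d(\cdot,C_j)^2$ for closed
convex sets, one of which, $C_i$, is compact. For a fixed base point $o$ we have
$d(Tx,o)\le(1-\tau)d(x,o)+C$, where $\tau>0$ is the relaxation parameter of the step towards $C_i$. So
$T$ preserves a large ball and has a fixed point. If its cycle lies on a geodesic line, then that line
meets every $C_j$. Hence the convergence is linear, for all step sizes, whenever no geodesic meets all
the sets.

\subsection{Spheres}
Take $n=2$ in Theorem \ref{t:univ}, and let $\varphi$ be a rotation through a small irrational multiple
of $\pi$. For any prescribed prox parameters we obtain three compact convex sets in $\Sp^6$, as close
together as we like, for which the cyclic proximal iteration for the sum of squared distances has
orbits that are dense in a circle. So the extension to convex sets anticipated in the last section of
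\cite{LM} is false. In this example $a$ is linear and $|a|$ is constant. For unrelaxed projections the
three sets are therefore round two-dimensional discs, and an open set of orbits lands on the circle.

Theorem \ref{t:pos}(ii) gives divergence for three sets already on $\Sp^3$ and on $SO(3)$. Theorem
\ref{t:pos}(i) gives chaos on $\Sp^2$. The functions \eqref{e:f} are analytic and semi-algebraic on the
cap. Hence no class of functions containing the analytic semi-algebraic convex ones can guarantee
convergence in positive curvature, however small the domain and the step.

\section{Conclusion and Open Problems}
Among analytic manifolds, constant-step splitting converges for all local convex problems exactly when
the curvature is nonpositive. In positive curvature some additional assumption, such as the stability
condition of \cite{LM}, is unavoidable. For smooth problems satisfying \eqref{e:nd}, convexity alone
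guarantees approach to a ball of radius $O(\sqrt\lambda)$ about the minimizer, and inside that ball the
iterates can follow arbitrary prescribed dynamics.

We have not tried to minimize the dimensions in Theorems \ref{t:univ} and \ref{t:small}. We also leave
open whether the conclusion of Theorem \ref{t:small} has an analogue on every positively curved manifold
of high enough dimension. The motion in that theorem is slow, with residuals $d(x^k,x^{k+1})$ that are
eventually a high power of $\lambda$. Determining the largest possible asymptotic residual would tell
which stopping tolerances are safe.

\begin{thebibliography}{99}\small
\bibitem{ALL} D.~Ariza-Ruiz, L.~Leu\c stean and G.~L\'opez-Acedo, Firmly nonexpansive mappings in
classes of geodesic spaces, \emph{Trans. Amer. Math. Soc.} 366 (2014), 4299--4322.
\bibitem{ALN} D.~Ariza-Ruiz, G.~L\'opez-Acedo and A.~Nicolae, The asymptotic behavior of the
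composition of firmly nonexpansive mappings, \emph{J. Optim. Theory Appl.} 167 (2015), 409--429.
\bibitem{Bac} M.~Ba\v c\'ak, Computing medians and means in Hadamard spaces, \emph{SIAM J. Optim.} 24
(2014), 1542--1566.
\bibitem{BCC} J.-B.~Baillon, P.~L.~Combettes and R.~Cominetti, There is no variational
characterization of the cycles in the method of periodic projections, \emph{J. Funct. Anal.} 262
(2012), 400--408.
\bibitem{BLL} A.~B\"erd\"ellima, F.~Lauster and D.~R.~Luke, $\alpha$-Firmly nonexpansive operators on
metric spaces, \emph{J. Fixed Point Theory Appl.} 24 (2022), article 14.
\bibitem{BC} L.~S.~Block and W.~A.~Coppel, \emph{Dynamics in One Dimension}, Lecture Notes in Math.
1513, Springer, 1992.
\bibitem{BR} R.~E.~Bruck and S.~Reich, Nonexpansive projections and resolvents of accretive operators
in Banach spaces, \emph{Houston J. Math.} 3 (1977), 459--470.
\bibitem{GPR} L.~G.~Gubin, B.~T.~Polyak and E.~V.~Raik, The method of projections for finding the
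common point of convex sets, \emph{USSR Comput. Math. Math. Phys.} 7(6) (1967), 1--24.
\bibitem{HLW} E.~Hairer, C.~Lubich and G.~Wanner, \emph{Geometric Numerical Integration}, 2nd ed.,
Springer, 2006.
\bibitem{KR} A.~Krist\'aly and D.~Repov\v s, Metric projections versus non-positive curvature,
arXiv:1602.04178.
\bibitem{LL} F.~Lauster and D.~R.~Luke, Convergence of proximal splitting algorithms in CAT($\kappa$)
spaces and beyond, \emph{Fixed Point Theory Algorithms Sci. Eng.} (2021), article 13.
\bibitem{LM} D.~R.~Luke and M.~Mirhashemi, Quantitative convergence of proximal splitting iterations
in uniformly convex metric spaces, arXiv:2605.03484, 2026.
\bibitem{LP} A.~Lytchak and A.~Petrunin, Cyclic projections in Hadamard spaces,
\emph{J. Optim. Theory Appl.} 194 (2022), 636--642.
\bibitem{LP2} A.~Lytchak and A.~Petrunin, About every convex set in any generic Riemannian manifold,
arXiv:2103.15189.
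\bibitem{Man} A.~Manning, Topological entropy for geodesic flows, \emph{Ann. of Math.} 110 (1979),
567--573.
\bibitem{MKR} K.~Mishchenko, A.~Khaled and P.~Richt\'arik, Random reshuffling: simple analysis with
vast improvements, \emph{Adv. Neural Inf. Process. Syst.} 33 (2020).
\bibitem{OP} S.~Ohta and M.~P\'alfia, Discrete-time gradient flows and law of large numbers in
Alexandrov spaces, \emph{Calc. Var. Partial Differential Equations} 54 (2015), 1591--1610.
\bibitem{Tao} T.~Tao, On the universality of potential well dynamics, \emph{Dyn. Partial Differ. Equ.}
14 (2017), 219--238.
\end{thebibliography}

\end{document}
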